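\documentclass[11pt]{article}

\usepackage{mathtools, amssymb, amsmath, amsfonts, amsthm, tikz}
\usepackage{hyperref}
\hypersetup{colorlinks=true, linkcolor=blue, urlcolor=red}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}

\begin{document}
\title{Striping separates linear batch codes from linear PIR codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$-PIR code serves $k$ requests for one information symbol from disjoint sets of codeword symbols, and a $k$-batch code does the same for any $k$ requests. For binary linear codes with $n$ information symbols and fixed $k\ge3$, both tasks cost about $\sqrt n$ symbols of redundancy. We show that the two costs can be very far apart when symbols are vectors.

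We study linear codes over the alphabet $\F^\ell$ that are \emph{striped}: each coordinate of each information symbol is stored uncoded somewhere in the codeword. Over every field, and for all $k\le n$, we construct striped linear $k$-PIR codes with redundancy $(1+\sqrt{n/\ell})\,2^{O(\sqrt{\log n\log k})}$. When $\ell\ge n$, this is $n^{o(1)}$ for $k=n^{o(1)}$ and $n^{O(\sqrt\varepsilon)}$ for $k=n^\varepsilon$. In contrast, we show that striped linear $k$-batch codes with $k\ge4$ need redundancy $\Omega(\sqrt{nk})$ for every $\ell$, extending a bound of Li and Wootters. The construction also determines, up to a factor $n^{o(1)}$, the optimal redundancy of all linear $k$-PIR codes over $\F_2^\ell$ for $3\le k\le n^{o(1)}$. It uses Behrend's spheres over a totally real number field, where a sphere has exponentially many sides.
\end{abstract}

\section{Introduction}

This paper compares two notions of locality for error correcting codes. \emph{Batch codes} \cite{IKOS04} encode $n$ information symbols into $N$ codeword symbols so that any $k$ requests can be answered from pairwise disjoint parts of the codeword. \emph{Private information retrieval (PIR) codes} \cite{FVY15} make this promise only when the $k$ requests are equal. In both cases, one wants the \emph{redundancy} $N-n$ to be small. We think of each codeword symbol as the contents of one \emph{server}.

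\begin{definition}\label{def:codes}
Let $C:\Sigma^n\to\Sigma^N$ be a code. A set $R\subseteq[N]$ is a \emph{recovery set} for $i\in[n]$ if $x_i$ is a function of $C(x)|_R$. The code is a \emph{$k$-batch code} if any $i_1,\dots,i_k\in[n]$, repetitions allowed, have pairwise disjoint recovery sets $R_1,\dots,R_k$. It is a \emph{$k$-PIR code} if this holds whenever $i_1=\dots=i_k$. We call $C$ a \emph{linear code over $\F^\ell$} if $\Sigma=\F^\ell$ for a field $\F$ and $C$ is $\F$-linear.
\end{definition}

How much more does the batch property cost? For scalar codes ($\ell=1$) and fixed $k\ge 3$, the classical answer is very little. Linear PIR codes that are binary or systematic need redundancy $\Omega(\sqrt n)$ \cite{RV16,Woo16}, and there are batch codes with redundancy $\tilde O(\sqrt n)$ \cite{VY16}. Li and Wootters \cite{LW21} proved the bound $\Omega(\sqrt{Nk})$ for systematic scalar linear batch codes by an argument that uses requests for many different symbols. They raised the possibility of carrying their technique over to other notions of locality, among them PIR codes.

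We show that for vector symbols their bound persists for batch codes, while for PIR codes even the bound $\Omega(\sqrt n)$ fails. This happens as soon as the coordinates of one information symbol may be spread over several servers, as is common in storage systems.

\begin{definition}\label{def:striped}
An \emph{information coordinate} of a code over $\F^\ell$ is one of the $n\ell$ field elements that make up $x\in(\F^\ell)^n$. The code is \emph{striped} if each information coordinate appears as a coordinate of some codeword symbol. More generally, it has \emph{width at most $w$} if each information coordinate is a function of at most $w$ codeword symbols.
\end{definition}

A systematic code, one with $C(x)_i=x_i$ for $i\in[n]$, is striped, and a striped code has width $1$.

\begin{remark}[PIR array codes]
The PIR \emph{array} codes of \cite{FVY15,BE19} also store a vector on each server, but there a request is for a single field element, and each element has its own recovery sets. Definition~\ref{def:codes} asks for more. It is the ordinary definition over the alphabet $\Sigma$: information symbols are as large as codeword symbols, and each recovery set must yield a whole symbol.
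\end{remark}

Our first theorem is a construction. All implied constants in the next two statements are absolute.

\begin{theorem}\label{thm:pir}
For every field $\F$ and all integers $n\ge k\ge2$ and $\ell\ge1$, there is a striped linear $k$-PIR code over $\F^\ell$ with $n$ information symbols and redundancy at most
\[
\left(1+\sqrt{n/\ell}\right)2^{O(\sqrt{\log n\log k})}.
\]
\end{theorem}

Each redundant coordinate of these codes is a plain sum of information coordinates, so over $\F_2$ they use only XORs. Our second theorem says that striped batch codes gain nothing from long symbols.

\begin{theorem}\label{thm:batch}
Let $k\ge4$. For every field $\F$ and every $\ell\ge1$, a linear $k$-batch code over $\F^\ell$ with $n$ information symbols and width at most $w$ has redundancy $\Omega(\sqrt{nk/w})$. In particular, a striped one has redundancy $\Omega(\sqrt{nk})$.
\end{theorem}

Thus, among striped linear codes with $\ell\ge n$ and $4\le k\le n^{o(1)}$, PIR codes need redundancy only $n^{o(1)}$ and batch codes need $\Omega(\sqrt{nk})$. To our knowledge, this is the first superpolynomial separation between the two redundancies. For a small constant $\varepsilon>0$, serving $n^\varepsilon$ equal requests is polynomially cheaper than serving four arbitrary ones.

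Theorem~\ref{thm:pir} also has the right dependence on $\ell$, as illustrated in Figure~\ref{fig:main}. In characteristic $2$, this needs no assumption on the encoding beyond linearity.

\begin{corollary}\label{cor:tight}
Let $3\le k\le n^{o(1)}$ and $1\le\ell\le n$. If $\F$ has characteristic $2$, the least redundancy of a linear $k$-PIR code over $\F^\ell$ with $n$ information symbols is $\sqrt{n/\ell}\cdot n^{o(1)}$. The same holds for striped linear codes over every field.
\end{corollary}

\begin{figure}
\begin{center}
\begin{tikzpicture}[xscale=7, yscale=7]
\draw[->] (0,0) -- (1.3,0) node[anchor=west] {$\log_n \ell$};
\draw[->] (0,0) -- (0,0.62) node[anchor=south] {$\log_n(N-n)$};
\node[anchor=east] at (0,0.5) {$\frac12$};
\node[anchor=east] at (0,0) {$0$};
\node[anchor=north] at (1,0) {$1$};
\draw[dotted] (1,0) -- (1,0.5);
\draw[very thick, red] (0,0.5) -- (1.25,0.5);
\draw[very thick, blue] (0,0.5) -- (1,0) -- (1.25,0);
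\node[anchor=south, red] at (0.65,0.5) {\footnotesize batch codes};
\node[anchor=south west, blue] at (0.5,0.25) {\footnotesize PIR codes};
\node[draw, fill=black, circle, scale=0.35] at (0,0.5) {};
\end{tikzpicture}
\end{center}
\caption{Optimal redundancy exponents of striped linear codes over $\F_2^\ell$, for fixed $k\ge4$. The point $\ell=1$ is due to \cite{FVY15,RV16,Woo16,VY16}. The batch upper bound comes from $\ell$ copies of the code in \cite{VY16}.}
\label{fig:main}
\end{figure}

One way to read these results is to count bits. A binary linear $3$-PIR code on $n\ell$ bits needs about $\sqrt{n\ell}$ redundant bits. Theorem~\ref{thm:pir} says that, for small $k$, it costs almost nothing more to group the bits into $\ell$-bit symbols that are requested and read as units. Theorem~\ref{thm:batch} says that for striped batch codes this grouping costs a factor of order $\sqrt\ell$.

We point out two limits of our results. The construction improves on $\sqrt n$ only over large alphabets, which Corollary~\ref{cor:tight} shows is unavoidable for striped linear codes. Also, the separation is proved only for codes of small width. We do not know whether linear batch codes of unrestricted width can have redundancy $n^{o(1)}$.

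\subsection{Related work}

\paragraph{Prior constructions.}
The following upper bounds are the closest to our setting.
\begin{itemize}
\item For fixed $k$, there are binary PIR codes with redundancy $O(\sqrt n)$ \cite{FVY15} and binary batch codes with redundancy $\tilde O(\sqrt n)$ \cite{VY16}.
\item For $k=n^\varepsilon$ with $\varepsilon<1/3$, there are batch codes with redundancy $\tilde O(k^{3/2}\sqrt n)$ \cite{PV19}.
\item Lifted multiplicity codes give PIR codes with redundancy $O(k^{0.585}\sqrt n)$ for $k\le\sqrt n$ \cite{LW19}. For larger $k$, see \cite{AY19,HPPVY21}.
\end{itemize}
The codes in the last item are, like ours, linear codes over a large vector alphabet. None of these bounds goes below $\sqrt n$.

\paragraph{Prior lower bounds.}
The lower bound in Corollary~\ref{cor:tight} is the argument of \cite{RV16,Woo16} applied to individual coordinates. Theorem~\ref{thm:batch} follows the strategy of \cite{LW21}, which is to find many independent elements in a tensor power of the dual code of order $\Theta(k)$. Alrabiah and Guruswami \cite{AG21} recast that proof in terms of polynomials, and we use polynomials as well. The new step is to request \emph{pairs} of information symbols that share a server. This removes the dependence on $\ell$, and it is not possible in a PIR code.

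\paragraph{Sources of the construction.}
Lattice points on a sphere were used by Behrend \cite{Beh46} to avoid progressions, and through his sets by Ruzsa and Szemer\'edi \cite{RS78} to build graphs covered by large induced matchings. Induced matchings were applied to shared channels in \cite{BLM93,AMS12}, and taking one XOR for each matching is the coded caching scheme of \cite{STD17}. We need $k$ such decompositions of one graph, whose side information is pairwise disjoint. We get them from number fields of bounded root discriminant. Such fields were used for codes by Lenstra \cite{Len86}, and recently in additive combinatorics in \cite{BSSZ26}. Our use of lines of different slopes to handle short symbols is standard for PIR codes \cite{FVY15,AY19}.

\subsection{Preliminaries}

\paragraph{Basic notation.}
Logarithms are in base $2$, and $[N]=\{1,\dots,N\}$. A vector $u\in(\F^\ell)^N$ has one component $u_s\in\F^\ell$ for each server $s$, and $\supp(u)=\{s:u_s\ne0\}$. We write $\langle\cdot,\cdot\rangle$ for the standard bilinear form.

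\paragraph{Dual codes.}
Let $C$ be an injective linear code over $\F^\ell$ with redundancy $r$. Its dual $C^\perp=\{u:\langle u,C(x)\rangle=0\text{ for all }x\}$ has dimension $r\ell$ over $\F$. A \emph{recovery vector} for an information coordinate $\alpha\in[n]\times[\ell]$ is a vector $u$ with $\langle u,C(x)\rangle=x_\alpha$ for all $x$.

\begin{lemma}\label{lem:dual}
Let $C$ be as above.
\begin{enumerate}
\item[(a)] If $x_\alpha$ is a function of $C(x)|_R$, then $\alpha$ has a recovery vector supported in $R$.
\item[(b)] Two recovery vectors for the same coordinate differ by an element of $C^\perp$. Recovery vectors for distinct coordinates are linearly independent.
\item[(c)] If $C$ is a $k$-PIR code, then $r\ge k-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), $C(x)|_R=0$ implies $x_\alpha=0$, so the functional $x\mapsto x_\alpha$ factors linearly through $x\mapsto C(x)|_R$. Part (b) follows from the definition. For (c), take $k$ disjoint recovery sets for one symbol. Let $u_{j,a}$ be a recovery vector for its $j$th coordinate that is supported in the $a$th set. By (b) and disjointness, the $(k-1)\ell$ vectors $u_{j,a}-u_{j,1}$ with $a\ge2$ are independent elements of $C^\perp$.
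\end{proof}

\paragraph{Number fields.}
A number field $K$ of degree $m$ is \emph{totally real} if all its embeddings $\tau_1,\dots,\tau_m$ into $\mathbb C$ are real. We identify $x\in K$ with $(\tau_1(x),\dots,\tau_m(x))\in\R^m$, so multiplication is coordinatewise. A nonzero $x\in K$ is nonzero in \emph{every} coordinate, and so has a sign vector $\sgn(x)\in\{\pm1\}^m$. The ring of integers $\OO$ is a lattice in $\R^m$ of covolume $\sqrt{\Delta_K}$, where $\Delta_K$ is the discriminant. We use two published results.

\begin{theorem}[\cite{GS64}; see \cite{Roq67}]\label{thm:tower}
There is a constant $D\ge1$ such that, for every power of two $m\ge2$, some totally real number field $K$ of degree $m$ has $\Delta_K\le D^m$.
\end{theorem}

These fields lie in the infinite $2$-class field tower of a fixed real quadratic field. The tower is unramified at all places, and its Galois group is an infinite pro-$2$ group, which has open subgroups of every index $2^j$.

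\begin{theorem}[\cite{Ban93}]\label{thm:transfer}
Let $\Lambda\subset\R^m$ be a full-rank lattice whose dual lattice has no nonzero vector shorter than $\lambda$. Then every point of $\R^m$ is within Euclidean distance $m/(2\lambda)$ of $\Lambda$.
\end{theorem}

The following consequences are standard.

\begin{lemma}\label{lem:lattice}
Let $K$ be totally real of degree $m$, with $\Delta_K\le D^m$, and let $\rho>0$.
\begin{enumerate}
\item[(a)] Every nonzero $x\in\OO$ has $\|x\|_2\ge\sqrt m$.
\item[(b)] At most $(\rho+1)^m$ elements of $\OO$ lie in $[0,\rho]^m$.
\item[(c)] At least $(\rho/\sqrt D)^m$ elements of $\OO$ lie in $[-\rho,\rho]^m$.
\item[(d)] Every point of $\R^m$ is within Euclidean distance $D\sqrt m/2$ of $\OO$.
\end{enumerate}
\end{lemma}
\begin{proof}
The product of the coordinates of a nonzero $x\in\OO$ is a nonzero integer, so (a) follows from the AM--GM inequality. By (a), a half-open unit cube contains at most one element of $\OO$, which gives (b). By averaging, some translate of $[0,\rho]^m$ contains at least $\rho^m/\sqrt{\Delta_K}$ elements of $\OO$. Subtracting one of them from all of them gives (c).

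The dual lattice of $\OO$ is the inverse different, a fractional ideal of norm $1/\Delta_K$. The coordinates of a nonzero element of it have product at least $D^{-m}$ in absolute value, so its length is at least $\sqrt m/D$. Theorem~\ref{thm:transfer} now gives (d).
\end{proof}

\section{Proof of Theorem~\ref{thm:pir}}

\subsection{Sketch of the proof}

We describe the case of long symbols. Index both the information symbols and the data servers by an abelian group $G$, and index the coordinates of a symbol by a large subset $S\subseteq G$. Store the coordinate $x_{i,s}$ on server $i+s$. For a scalar $\lambda$, consider the parities $\sum_{s\in S}x_{c-\lambda s,\,s}$ for $c\in G$. There are $|G|$ of them, so they fill only about $|G|/|S|$ extra servers. With their help, all of $x_i$ can be read from the servers $i+T_\lambda$, where
\[
T_\lambda=\{\lambda s+(1-\lambda)s' : s,s'\in S,\ s\ne s'\}.
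\]
So we want a dense set $S$ and $k$ scalars whose sets $T_\lambda$ are pairwise disjoint.

Suppose that $S$ consists of lattice points on a sphere. Then $T_\lambda$ lies strictly inside the sphere if $\lambda(1-\lambda)>0$, and strictly outside if $\lambda(1-\lambda)<0$. This gives two disjoint sets. A product of $m$ spheres has $2^m$ sides, but it does not help directly. Two points can agree in some factor, and then the line through them stays on that sphere.

We avoid this by taking coordinates in a totally real field of degree $m$. One quadratic equation over the field describes $m$ real spheres, and distinct points are distinct on all of them. Hence $T_\lambda$ lies on a single side, which is determined by the sign vector of $\lambda(1-\lambda)$. Degree $m=O(\log k)$ then gives $k$ disjoint sets.

\subsection{Full proof}

We first isolate the additive structure that the code needs.

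\begin{definition}\label{def:fan}
A \emph{$k$-fan} in a finite abelian group $G$ is a nonempty set $S\subseteq G$, together with maps $\phi_1,\dots,\phi_k:S\to G$, such that the sets
\[
T_a=\{s'+\phi_a(s)-\phi_a(s') : s,s'\in S,\ s\ne s'\},\qquad a\in[k],
\]
are pairwise disjoint.
\end{definition}

\begin{lemma}\label{lem:code}
Let $S$ be a $k$-fan in $G$. For every field $\F$ and all integers $\ell\ge|S|$ and $B\ge1$, there is a striped linear $k$-PIR code over $\F^\ell$ with $B|G|$ information symbols and redundancy at most $12k^2\sqrt B\,|G|/|S|$.
\end{lemma}
\begin{proof}
By Bertrand's postulate, there is a prime $p$ with $\max(k,\sqrt B)\le p\le4k\sqrt B$. Fix a set $\mathcal B\subseteq\F_p^2$ of size $B$, and fix $k$ distinct directions in $\F_p^2$, numbered by $a\in[k]$.

Index the information symbols by $(b,i)\in\mathcal B\times G$. Let $J=\lceil\ell/|S|\rceil\le2\ell/|S|$, and label the $\ell$ coordinates of a symbol by distinct pairs $(s,j)\in S\times[J]$, in the same way for every symbol. Write $x_{b,i,s,j}$ for the information coordinates, and set $x_{b,i,s,j}=0$ if $(s,j)$ is not used as a label.

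The code has a data server for each $(b,g)\in\mathcal B\times G$. It stores the $\ell$ elements $x_{b,g-s,s,j}$, one for each label $(s,j)$. Thus $x_{b,i,s,j}$ is stored on server $(b,i+s)$, and the code is striped.

For each $a\in[k]$, each line $E\subset\F_p^2$ in direction $a$, each $c\in G$ and each $j\in[J]$, define the parity
\[
y_{a,E,c,j}=\sum_{b'\in E\cap\mathcal B}\ \sum_{s'\in S}x_{b',\,c-\phi_a(s'),\,s',\,j}.
\]
For a fixed $a$, there are $p|G|J$ parities. We store them, padded with zeros, on a set $P_a$ of $\lceil p|G|J/\ell\rceil\le3p|G|/|S|$ new servers. The redundancy is at most $3kp|G|/|S|$, which is within the claimed bound.

Now fix an information symbol $(b,i)$. Let $E_a$ be the line through $b$ in direction $a$, and put
\[
R_a=P_a\ \cup\ \bigl(\{b\}\times(i+T_a)\bigr)\ \cup\ \bigl(((E_a\cap\mathcal B)\setminus\{b\})\times G\bigr).
\]
The sets $R_1,\dots,R_k$ are pairwise disjoint, because the $P_a$ are disjoint, the $T_a$ are disjoint, and the lines $E_a$ meet only at $b$.

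To see that $R_a$ is a recovery set, take any label $(s,j)$ and let $c=i+\phi_a(s)$. The parity $y_{a,E_a,c,j}$ is stored in $P_a$, and its term with $(b',s')=(b,s)$ is $x_{b,i,s,j}$. Each other term is identically zero or is stored in $R_a$. This is clear when $b'\ne b$. When $b'=b$ and $s'\ne s$, the term belongs to server
\[
\bigl(b,\ i+\phi_a(s)-\phi_a(s')+s'\bigr)\in\{b\}\times(i+T_a).
\]
Subtracting the other terms from the parity recovers $x_{b,i,s,j}$.
\end{proof}

Next we construct dense fans.

\begin{lemma}\label{lem:fan}
There is an absolute constant $c_0$ with the following property. Let $k\ge2$, let $m\ge2\log k$ be a power of two, and let $d,M\ge1$ be integers. Then some abelian group $G$ of order $M^{md}$ contains a $k$-fan $S$ with
\[
|G|/|S|\le c_0^{md}\,|G|^{2/d}.
\]
\end{lemma}
\begin{proof}
Let $K$ be a field of degree $m$ from Theorem~\ref{thm:tower}, let $\OO$ be its ring of integers, and let $L=\lceil4D\rceil$. The scalars $\lambda$ of the sketch will be $\mu_a/L$, for the following elements $\mu_a$.

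\begin{claim}\label{cl:signs}
There are $\mu_1,\dots,\mu_k\in\OO$ with $\|\mu_a\|_2\le L\sqrt m$ such that the elements $\mu_a(L-\mu_a)$ are nonzero and have distinct sign vectors.
\end{claim}
\begin{proof}
Let $\sigma\in\{\pm1\}^m$. By Lemma~\ref{lem:lattice}(d), some $\mu\in\OO$ satisfies $\|\mu-\tfrac L2\sigma\|_2\le L\sqrt m/8$. In particular, $\|\mu\|_2\le L\sqrt m$. Moreover, all but at most $m/16$ indices $e\in[m]$ satisfy $|\tau_e(\mu)-\tfrac L2\sigma_e|<L/2$. For such an index, $\tau_e(\mu)$ lies in $(0,L)$ if $\sigma_e=1$, and in $(-L,0)$ if $\sigma_e=-1$. In both cases, $\tau_e(\mu(L-\mu))$ has sign $\sigma_e$.

Thus $\mu(L-\mu)$ is nonzero, and its sign vector is within Hamming distance $m/16$ of $\sigma$. The binary entropy of $1/16$ is less than $1/2$, so a Hamming ball of this radius has at most $2^{m/2}$ points. As $\sigma$ varies, we therefore obtain at least $2^{m/2}\ge k$ distinct sign vectors.
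\end{proof}

Let $\rho=M/(7L)$ and $\Omega=\OO\cap[-\rho,\rho]^m$. For $v\in\OO^d$, define $Q(v)=v_1^2+\dots+v_d^2\in\OO$. If $v\in\Omega^d$, then $Q(v)\in[0,d\rho^2]^m$. By Lemma~\ref{lem:lattice}(b), $Q$ takes at most $(d\rho^2+1)^m\le(2^dM^2)^m$ values on $\Omega^d$. By Lemma~\ref{lem:lattice}(c) and the pigeonhole principle, there is a $\kappa\in\OO$ for which the sphere $S^*=\{v\in\Omega^d:Q(v)=\kappa\}$ satisfies
\begin{equation}\label{eq:size}
|S^*|\ge\frac{(\rho/\sqrt D)^{md}}{(2^dM^2)^m}=\frac{M^{md}}{(14L\sqrt D)^{md}\,M^{2m}}.
\end{equation}
For $a\in[k]$, let
\[
T_a^*=\{\mu_av+(L-\mu_a)v' : v,v'\in S^*,\ v\ne v'\}\subseteq\OO^d.
\]

\begin{claim}\label{cl:disjoint}
The sets $T_1^*,\dots,T_k^*$ are pairwise disjoint.
\end{claim}
\begin{proof}
Let $z=\mu_av+(L-\mu_a)v'\in T_a^*$. Since $Q(v)=Q(v')=\kappa$, we have $2\sum_jv_jv'_j=2\kappa-Q(v-v')$. Expanding $Q(z)$ gives
\[
L^2\kappa-Q(z)=\mu_a(L-\mu_a)\,Q(v-v').
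\]
Some entry $v_j-v'_j$ is a nonzero element of $K$, so it is nonzero under every embedding. Hence the sum of squares $Q(v-v')$ is positive under every embedding, and
\[
\sgn\bigl(L^2\kappa-Q(z)\bigr)=\sgn\bigl(\mu_a(L-\mu_a)\bigr).
\]
By Claim~\ref{cl:signs}, the point $z$ determines $a$.
\end{proof}

Let $G=(\OO/M\OO)^d$, a group of order $M^{md}$, and let $\pi:\OO^d\to G$ be the quotient map.

\begin{claim}\label{cl:inject}
The map $\pi$ is injective on $\{Lv:v\in S^*\}\cup T_1^*\cup\dots\cup T_k^*$.
\end{claim}
\begin{proof}
Each point $z$ of this set has the form $\mu_av+(L-\mu_a)v'$ with $v,v'\in S^*$, possibly equal. Each of its $d$ entries satisfies
\[
\|z_j\|_2\le\rho\|\mu_a\|_2+\rho\|L-\mu_a\|_2\le3L\rho\sqrt m<\tfrac12M\sqrt m.
\]
So corresponding entries of two such points are at distance less than $M\sqrt m$. By Lemma~\ref{lem:lattice}(a), they are equal if they are congruent modulo $M\OO$.
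\end{proof}

Let $S=\{\pi(Lv):v\in S^*\}$, and define $\phi_a(\pi(Lv))=\pi(\mu_av)$ for $v\in S^*$. By Claim~\ref{cl:inject}, these maps are well defined and $|S|=|S^*|$. The sets in Definition~\ref{def:fan} are $T_a=\pi(T_a^*)$, and they are pairwise disjoint by Claims~\ref{cl:disjoint} and~\ref{cl:inject}. Finally, $M^{2m}=|G|^{2/d}$, so \eqref{eq:size} gives the lemma with $c_0=14L\sqrt D$.
\end{proof}

It remains to choose the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:pir}]
Let $m$ be the least power of two with $m\ge2\log k$. Put $d=\lceil\sqrt{(\log n)/m}\,\rceil$ and $Z=2^{md}$. Then $md\le\sqrt{m\log n}+m$ and $(\log n)/d\le\sqrt{m\log n}$. Since $m\le4\log k$ and $2\le k\le n$, each of the quantities
\begin{equation}\label{eq:small}
k,\qquad 1+\log n,\qquad Z,\qquad c_0^{md},\qquad n^{2/d}
\end{equation}
is at most $2^{O(\sqrt{\log n\log k})}$.

Writing $n$ in base $Z$, split the information symbols into at most $Z(1+\log n)$ groups, each of whose sizes is a power of $Z$. We encode each group on its own servers. If each group is given a striped linear $k$-PIR code, then the whole code is one too.

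Consider a group of size $n'$. Let $n_0$ be the largest power of $Z$ that is at most $\min(n',\ell)$, and let $B=n'/n_0$. Then $B$ is an integer, and $B\le\max(1,Zn/\ell)$. We have $n_0=M^{md}$ for some integer $M\ge1$, so Lemma~\ref{lem:fan} gives a $k$-fan $S$ in a group of order $n_0$. Since $|S|\le n_0\le\ell$, Lemma~\ref{lem:code} gives a code for this group with redundancy at most
\[
12k^2\sqrt B\cdot c_0^{md}\,n_0^{2/d}\le12k^2\sqrt Z\left(1+\sqrt{n/\ell}\right)c_0^{md}\,n^{2/d}.
\]
Summing over the groups and bounding the quantities in \eqref{eq:small} proves the theorem.
\end{proof}

\section{Proofs of the lower bounds}

\subsection{Sketch of the proof}

Suppose that the code is striped, has redundancy $r$, and has $n$ servers that each hold $\ell$ information coordinates. Let $\alpha$ and $\beta$ be coordinates on the same server $s$. They may belong to different information symbols, but the batch property still gives them disjoint recovery sets that avoid $s$. We get two dual codewords whose supports meet only at $s$, where one reads $\alpha$ and the other reads $\beta$. There are $n\ell^2$ pairs $(\alpha,\beta)$, and they yield independent elements of $C^\perp\otimes C^\perp$. Hence $(r\ell)^2\ge n\ell^2$, and $\ell$ cancels.

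To gain the factor $\sqrt k$, we treat $t=\Theta(k)$ pairs at once, as in \cite{LW21}. We define a bilinear form on $C^\perp$ with one variable for each pair. The product of the variables of $t$ pairs that can be served together is a linear combination of the $t\times t$ minors of this form. There are only $\binom{r\ell}{t}^2$ minors, and there are roughly $\binom nt\ell^{2t}$ such products. This gives $r=\Omega(\sqrt{nt})$. For codes of width $w$, we first restrict attention to a random $\Theta(1/w)$ fraction of the servers.

\subsection{Full proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Let $C$ be the code, and let $r=N-n$. By Lemma~\ref{lem:dual}(c), $r\ge k-1$. If $r\ge n$, then $r\ge\sqrt{n(k-1)}$ and we are done, so assume that $N\le2n$. For each information coordinate $\alpha$, fix a recovery vector $u^\alpha$ with $|\supp(u^\alpha)|\le w$. Let $q=\lceil\ell/8\rceil$.

\begin{claim}\label{cl:homes}
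There are a set $H$ of at least $n/(16w)$ servers and disjoint sets $A_s$, for $s\in H$, of $q$ information coordinates each, such that for every $s\in H$:
\begin{enumerate}
\item[(i)] $\supp(u^\alpha)\cap H=\{s\}$ for all $\alpha\in A_s$;
\item[(ii)] the vectors $u^\alpha_s\in\F^\ell$, for $\alpha\in A_s$, are linearly independent.
\end{enumerate}
\end{claim}
\begin{proof}
By Lemma~\ref{lem:dual}(b), the $n\ell\times N\ell$ matrix with rows $u^\alpha$ has a nonzero $n\ell\times n\ell$ minor. Group the columns of this minor by server, and take the Laplace expansion along these groups. A nonzero term of the expansion gives a partition $A'_1,\dots,A'_N$ of the information coordinates such that, for each $s$, the vectors $u^\alpha_s$ with $\alpha\in A'_s$ are independent. In particular, $|A'_s|\le\ell$.

Call $s$ \emph{heavy} if $|A'_s|\ge\ell/4$. The other servers account for at most $N\ell/4\le n\ell/2$ coordinates, so at least $n/2$ servers are heavy.

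Form a random set $Y$ by including each server independently with probability $1/(4w)$. Call $\alpha\in A'_s$ \emph{clean} if $\supp(u^\alpha)\cap Y=\{s\}$. Conditioned on $s\in Y$, each $\alpha\in A'_s$ fails to be clean with probability at most $1/4$. By Markov's inequality, at least half of $A'_s$ is then clean with probability at least $1/2$.

Let $H$ be the set of heavy servers $s\in Y$ for which at least half of $A'_s$ is clean. Its expected size is at least $n/(16w)$, and we fix a $Y$ that attains this. For $s\in H$, let $A_s$ consist of $q$ clean elements of $A'_s$.
\end{proof}

Let $h=|H|$. If $h<\lfloor k/4\rfloor$, then $k\ge n/(4w)$, and $r\ge k-1=\Omega(\sqrt{nk/w})$. So assume that $h\ge\lfloor k/4\rfloor$. Let $t$ be the largest integer with $2t-1\le\lfloor k/4\rfloor$. Since $k\ge4$, we have $t\ge\lfloor k/4\rfloor/2\ge k/14$.

A \emph{pair with home $s$} is an element of $A_s\times A_s$, where $s\in H$. A \emph{selection} is a set of pairs with distinct homes. Consider a selection $\{(\alpha_j,\beta_j):j\in[t]\}$ with homes $s_1,\dots,s_t$. Call it \emph{good} if there are recovery vectors $y^j$ for $\alpha_j$ and $z^j$ for $\beta_j$, for $j\in[t]$, whose $2t$ supports are pairwise disjoint and avoid $\{s_1,\dots,s_t\}$.

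\begin{claim}\label{cl:count}
At least $4^{-t}\binom htq^{2t}$ selections of size $t$ are good.
\end{claim}
\begin{proof}
Take any selection of size $2t-1$. For each of its pairs $(\alpha,\beta)$, make two requests for the information symbol containing $\alpha$, and two more for the one containing $\beta$. These are $4(2t-1)\le k$ requests, so they have pairwise disjoint recovery sets.

Discard each recovery set that contains a home of the selection. At most $2t-1$ sets are discarded. Hence at most $t-1$ pairs lose both sets for $\alpha$ or both sets for $\beta$. At least $t$ pairs remain, and by Lemma~\ref{lem:dual}(a), any $t$ of them form a good selection.

Now choose a uniformly random selection of size $2t-1$, and then a uniformly random subset of it of size $t$. The result is good with probability at least $1/\binom{2t-1}{t}\ge4^{-t}$. By symmetry, it is uniform among the $\binom htq^{2t}$ selections of size $t$.
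\end{proof}

By (ii), for each $s\in H$ and $\alpha\in A_s$ there is a linear functional $\xi_\alpha:\F^\ell\to\F$ with $\xi_\alpha(u^\alpha_s)=1$ and $\xi_\alpha(u^\beta_s)=0$ for all other $\beta\in A_s$. Introduce a variable $X_{\alpha,\beta}$ for each pair, and define
\[
\Phi(f,g)=\sum_{s\in H}\ \sum_{\alpha,\beta\in A_s}\xi_\alpha(f_s)\,\xi_\beta(g_s)\,X_{\alpha,\beta},\qquad f,g\in C^\perp.
\]
This is an $\F$-bilinear map into the polynomial ring $\F[X]$. Fix a basis of $C^\perp$, and let $\Gamma$ be the $r\ell\times r\ell$ matrix of $\Phi$ in this basis. Let $W\subseteq\F[X]$ be the $\F$-span of the $t\times t$ minors of $\Gamma$, so that $\dim W\le\binom{r\ell}{t}^2$.

\begin{claim}\label{cl:minor}
For every good selection $\{(\alpha_j,\beta_j):j\in[t]\}$, the monomial $\prod_{j=1}^tX_{\alpha_j,\beta_j}$ lies in $W$.
\end{claim}
\begin{proof}
Let $f^j=u^{\alpha_j}-y^j$ and $g^j=u^{\beta_j}-z^j$. These lie in $C^\perp$ by Lemma~\ref{lem:dual}(b). By (i),
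\[
\supp(f^i)\cap H\subseteq\{s_i\}\cup\supp(y^i),\qquad
\supp(g^j)\cap H\subseteq\{s_j\}\cup\supp(z^j).
\]
For $i\ne j$ these sets are disjoint, so $\Phi(f^i,g^j)=0$. For $i=j$ they meet only in $s_j$, where $f^j$ agrees with $u^{\alpha_j}$ and $g^j$ agrees with $u^{\beta_j}$. So $\Phi(f^j,g^j)=X_{\alpha_j,\beta_j}$.

The monomial is therefore the determinant of the matrix $(\Phi(f^i,g^j))_{i,j\in[t]}$. This matrix equals $U_1\Gamma U_2^{\mathsf T}$ for two $t\times r\ell$ matrices $U_1,U_2$ over $\F$. By the Cauchy--Binet formula, its determinant lies in $W$.
\end{proof}

Distinct selections give distinct monomials, so Claims~\ref{cl:count} and~\ref{cl:minor} imply that
\[
\left(\frac{er\ell}{t}\right)^{2t}\ge\binom{r\ell}{t}^2\ge\dim W\ge4^{-t}\binom htq^{2t}\ge\left(\frac{hq^2}{4t}\right)^t.
\]
Taking $2t$-th roots and using $q\ge\ell/8$, we conclude that
\[
r\ge\frac{\sqrt{ht}}{16e}=\Omega\left(\sqrt{nk/w}\right).\qedhere
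\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
The upper bounds follow from Theorem~\ref{thm:pir}. For the lower bounds, we follow \cite{RV16,Woo16}. Let $C$ be a linear $3$-PIR code over $\F^\ell$ with redundancy $r$, and let $*$ denote the coordinatewise product on $\F^{N\ell}$. The products $f*g$ with $f,g\in C^\perp$ span a space of dimension at most $(r\ell)^2$. It suffices to find $n\ell$ independent products, since then $r\ge\sqrt{n/\ell}$.

Each information coordinate $\alpha$ has three recovery vectors $u^\alpha,y^\alpha,z^\alpha$ with disjoint supports, and
\[
(u^\alpha-y^\alpha)*(u^\alpha-z^\alpha)=u^\alpha*u^\alpha.
\]
The matrix with rows $u^\alpha$ has a nonzero $n\ell\times n\ell$ minor. In characteristic $2$, squaring every entry squares this minor, so the vectors $u^\alpha*u^\alpha$ are independent.

If instead $C$ is striped, take $u^\alpha$ to be the unit vector at a position that stores $x_\alpha$. Two of the three disjoint recovery sets avoid that server, and they supply $y^\alpha$ and $z^\alpha$. The vectors $u^\alpha*u^\alpha=u^\alpha$ are again independent.
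\end{proof}

\end{document}
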